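# Recovering a Discrete Memoryless Channel from Its Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error probabilities of a discrete memoryless channel (DMC) determine it. The maximum-likelihood error probabilities of the codes contained in a Hamming ball of radius two determine every channel up to equivalence, and they generate the noisiness/weak-$\ast$ topology. For the optimal error probabilities at all blocklengths and code sizes, the answer depends on the channel. Among the channels in which each input is the unique most likely input for some output, an open dense set of full measure is determined by these numbers, up to equivalence and a permutation of the inputs. On the other hand, with at least three inputs and three outputs, every channel in a certain nonempty open set shares all its optimal error probabilities with uncountably many channels, no two of which are Shannon-equivalent.

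## I. Introduction

Let $W$ be a channel with finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Y$. Every code $\mathcal C$ has a probability of error $P_{e,\mathcal C}(W)$ under maximum-likelihood decoding. Its minimum over the codes of blocklength $n$ and size $M$ is denoted by $P_{e,n,M}(W)$. These parameters depend only on the equivalence class of $W$, and Nasser proved in [1] that they are continuous in several topologies on the space of equivalence classes. We study the converse question: do they determine the channel, and which topology does their continuity force?

It is known that richer families of parameters determine a channel. Blackwell's theory uses all decision problems [3], [4], and the noisiness metric of [2] uses all random encoders with arbitrary priors. The error probabilities of a single channel use under all priors also suffice, since a max-zonoid determines its spectral measure [5]. In each of these results, the likelihoods can be multiplied by arbitrary weights. A code with equiprobable messages offers no such weights. In the case of $P_{e,n,M}$, we are not even told which code is used.

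Shannon showed in [6] that a channel which contains another one has optimal error probabilities that are no larger. The failure of the converse implication is attributed to Karmazin [7], whose paper we have not been able to consult. Containment was characterized in [8] by games with arbitrary payoffs. We are not aware of earlier work that reconstructs a channel with a general input alphabet from $P_{e,\mathcal C}$ or from $P_{e,n,M}$.

In this paper, we prove three results. Call an input *essential* if it is the unique most likely input for some output.

- The parameters $P_{e,\mathcal C}$ determine every channel up to equivalence, and the noisiness topology is the coarsest topology that makes them continuous (Theorem 1 and Corollary 1).
- Suppose that all the inputs of $W$ are essential and that $W$ satisfies an explicit genericity condition. Then every DMC with the same input alphabet and the same parameters $P_{e,n,M}$ is equivalent to $W$ after a permutation of the inputs. The other channel need not be generic, and it may have any number of outputs (Theorem 2).
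- The assumption that the inputs are essential cannot be removed when $|\mathcal X|,|\mathcal Y|\ge3$, even for generic channels and even up to Shannon-equivalence (Theorem 3).

Section II fixes the notation and states the known results that we use. Section III treats fixed codes. Section IV contains the reconstruction from optimal error probabilities, and Section V constructs channels for which it is impossible. The technical lemmas are proved in the appendices.

## II. Preliminaries

Throughout, $q=|\mathcal X|\ge2$, and $\Delta_{\mathcal X}$ is the simplex of probability distributions on $\mathcal X$. Outputs that have probability zero under every input are discarded.

### A. Channels and Blackwell measures

We follow the notation of [1]. The set of channels from $\mathcal X$ to $\mathcal Y$ is $\mathrm{DMC}_{\mathcal X,\mathcal Y}$. Two channels are *equivalent* if each can be obtained from the other by randomly processing the output. They are *isomorphic* if a bijection between their input alphabets makes them equivalent.

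The equivalence classes in $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ form the space $\mathrm{DMC}^{(o)}_{\mathcal X,\mathcal Y}$, which is compact and metrizable in the quotient topology [2]. Allowing all finite output alphabets gives $\mathrm{DMC}^{(o)}_{\mathcal X,\ast}$.

The *Blackwell measure* $\mathrm{MP}_W$ is the law of the posterior distribution of a uniform input. It belongs to the set $\mathcal{MP}_b(\mathcal X)$ of probability measures on $\Delta_{\mathcal X}$ with uniform mean, which is weak-$\ast$ compact. The map $W\mapsto \mathrm{MP}_W$ identifies $\mathrm{DMC}^{(o)}_{\mathcal X,\ast}$ with the finitely supported members of $\mathcal{MP}_b(\mathcal X)$ [4]. Under this identification, the *noisiness topology* is the weak-$\ast$ topology [2].

We say that $W$ *contains* $V$ if $V$ is a convex combination of channels obtained from $W$ by applying one deterministic map at the input and another at the output [6]. Channels that contain each other are *Shannon-equivalent*. Isomorphic channels are Shannon-equivalent.

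### B. Error probabilities

A *code* is a nonempty set $\mathcal C\subset\mathcal X^n$. Its *radius* is the smallest radius of a Hamming ball containing it. Put
$$N_W(\mathcal C)=\sum_{y_1^n}\max_{c\in\mathcal C}\prod_{i=1}^nW(y_i|c_i),\qquad N_W(n,M)=\max_{\mathcal C\subset\mathcal X^n,\ |\mathcal C|\le M}N_W(\mathcal C).$$
Then $P_{e,\mathcal C}(W)=1-N_W(\mathcal C)/|\mathcal C|$. Adding a codeword cannot decrease $N_W(\mathcal C)$, so
$$P_{e,n,M}(W)=1-\frac{N_W(n,M)}M,\qquad 1\le M\le q^n.$$
For $M>q^n$, we have $N_W(n,M)=N_W(n,q^n)$. Hence the optimal error probabilities determine all the numbers $N_W(n,M)$.

For $\mathrm{MP}\in\mathcal{MP}_b(\mathcal X)$ and $c\in\mathcal X^n$, let $Q_c$ be the probability measure on $\Delta_{\mathcal X}^n$ whose density with respect to $\mathrm{MP}^n$ is $L_c(p_1^n)=q^n\prod_ip_i(c_i)$. Define
$$N_{\mathrm{MP}}(\mathcal C)=\int\max_{c\in\mathcal C}L_c\;d\mathrm{MP}^n .$$
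This is a weak-$\ast$ continuous function of $\mathrm{MP}$, and it equals $N_W(\mathcal C)$ when $\mathrm{MP}=\mathrm{MP}_W$ [1, Proposition 8 and the proof of Proposition 9].

### C. The strong converse exponent

For $0<\epsilon\le1$, define
$$\Phi_W(\epsilon)=\max_{p\in\Delta_{\mathcal X}}\sum_y\Big(\sum_xp(x)W(y|x)^{1/\epsilon}\Big)^{\epsilon}.$$
Its limit at $0$ is $\Phi_W(0)=\sum_y\max_xW(y|x)$. In our notation, the theorem of Arimoto [9] and Dueck and Körner [10] (see also [11]) states that for every $R\ge0$,
$$\lim_{n\to\infty}\frac1n\log N_W\big(n,\lceil e^{nR}\rceil\big)=\inf_{0<\epsilon\le1}\{\epsilon R+\log\Phi_W(\epsilon)\}. \tag{1}$$

**Lemma 1.** *The numbers $P_{e,n,M}(W)$ determine $\Phi_W$ on $(0,1)$.*

*Proof.* By Hölder's inequality, the $L^{1/\epsilon}(p)$ norm of a function is log-convex and nonincreasing in $\epsilon$. Both properties are preserved by sums and maxima. Therefore, if $k(R)$ denotes the value of (1), Legendre duality gives $\log\Phi_W(\epsilon)=\sup_{R\ge0}\{k(R)-\epsilon R\}$. ∎

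## III. Recovery from the error probabilities of fixed codes

Let $u\in\mathcal X^n$ and $\mathcal C\subset\mathcal X^n$. We denote by $\mathcal C_u^{(k)}$ the code consisting of the words made of $k$ blocks, where one block belongs to $\mathcal C$ and the others equal $u$. The next lemma combines this pulse-position construction with the classical fact that expected maxima determine a distribution [12], [13].

**Lemma 2.** *The sequence $\big(N_{\mathrm{MP}}(\mathcal C_u^{(k)})\big)_{k\ge1}$ determines the law of $T=\max_{c\in\mathcal C}L_c/L_u$ under $Q_u$. If $T$ takes at most $\ell$ values for each of two measures in $\mathcal{MP}_b(\mathcal X)$, then agreement of the first $2\ell$ terms implies that the two laws are equal.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *We have:*

- *A measure $\mathrm{MP}\in\mathcal{MP}_b(\mathcal X)$ is determined by the numbers $N_{\mathrm{MP}}(\mathcal C)$, where $\mathcal C$ ranges over the codes of radius at most $2$.*
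- *Two channels with input alphabet $\mathcal X$ and at most $m$ outputs are equivalent if they have the same $P_{e,\mathcal C}$ for all such codes of blocklength at most $4qm^3$.*

*Proof.* Fix $b\in\mathcal X$. For $x\ne b$, put $R_x(p)=p(x)/p(b)$. This ratio is almost surely finite under $Q_b$ and almost surely positive under $Q_x$. Lemma 2, with $u=x$ and $\mathcal C=\{b\}$, determines the law of $1/R_x$ under $Q_x$. Hence it determines
$$G_x(r)=Q_x(R_x>r),\qquad 0\le r<\infty .$$

Let $(k_x)_{x\ne b}$ be nonnegative integers, not all zero. Let $u$ consist of the letter $b$ followed by $k_x$ copies of each $x\neq b$. Let $\mathcal C$ be the set of words obtained from $u$ by exchanging its first letter with one other letter. All the codes $\mathcal C_u^{(k)}$ have radius at most $2$. Under $Q_u$,
$$T=\max_{x\ne b,\ 1\le j\le k_x}\frac{R_x(p_0)}{R_x(p_{x,j})},$$
where $p_0\sim Q_b$ and the $p_{x,j}\sim Q_x$ are independent. Lemma 2 therefore determines
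$$Q_u(T<1)=\int\prod_{x\ne b}G_x(R_x)^{k_x}\,dQ_b . \tag{2}$$
These are all the mixed moments of the bounded random vector $U=(G_x(R_x))_{x\ne b}$, so its law under $Q_b$ is determined.

We claim that, $Q_b$-almost surely,
$$R_x=\inf\{r\ge0:\ G_x(r)\le U_x\}. \tag{3}$$
The infimum is at most $R_x$. If it is smaller, then $R_x$ belongs to $I_r=\{t\in(r,\infty):G_x(t)=G_x(r)\}$ for some rational $r\ge0$. By the definition of $G_x$, we have $Q_x(R_x\in I_r)=0$. The measures $Q_b$ and $Q_x$ have the same null sets within $\{0<R_x<\infty\}$, so $Q_b(R_x\in I_r)=0$ as well. This proves (3).

Thus the joint law of $(R_x)_{x\ne b}$ under $Q_b$ is determined. These ratios determine $p$ when $p(b)>0$, so $Q_b$ is determined. The first assertion follows from $\mathrm{MP}=\frac1q\sum_bQ_b$.

Now consider two channels with at most $m$ outputs. By Lemma 2, blocklength $2m$ suffices to show that they have the same functions $G_x$. The difference between their two laws of $U$ is supported on at most $2m$ points. By polynomial interpolation, it vanishes as soon as its moments of degree at most $2m-1$ vanish. We therefore need (2) only for words $u$ of length at most $2m$. In that case $T$ takes at most $qm^2$ values, so Lemma 2 requires at most $2qm^2$ blocks. ∎

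**Corollary 1.** *We have:*

- *The noisiness topology is the coarsest topology on $\mathrm{DMC}^{(o)}_{\mathcal X,\ast}$ that makes every $P_{e,\mathcal C}$ continuous. The codes of radius at most $2$ already generate it.*
- *Finitely many of these parameters embed $\mathrm{DMC}^{(o)}_{\mathcal X,\mathcal Y}$ in a Euclidean space.*

*Proof.* A continuous injection from a compact space to a Hausdorff space is an embedding. Apply this to the map $\mathrm{MP}\mapsto(N_{\mathrm{MP}}(\mathcal C))_{\mathcal C}$ on $\mathcal{MP}_b(\mathcal X)$, and restrict to the finitely supported measures. For the second assertion, apply it to $\mathrm{DMC}^{(o)}_{\mathcal X,\mathcal Y}$ and the finite family of codes in Theorem 1. ∎

In particular, the continuity statements of [1, Proposition 9] all hold for a given topology if and only if it is at least as fine as the noisiness topology. The radius in Theorem 1 is also optimal:

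**Proposition 1.** *If $q\ge3$, there are two inequivalent channels with the same $P_{e,\mathcal C}$ for every code of radius at most $1$.*

*Proof.* Let $\mathcal G$ be the set of distributions proportional to $(2^{k_x})_{x\in\mathcal X}$, with integers $0\le k_x\le d$. It has at least $(d+1)^2$ points. By symmetry, the uniform measure on $\mathcal G$ belongs to $\mathcal{MP}_b(\mathcal X)$.

For $b\in\mathcal X$ and a nonempty $S\subset\mathcal X$, the function $\max_{x\in S}p(x)/p(b)$ takes at most $2d+1$ values on $\mathcal G$. Fixing its law under $Q_b$, for all $b$ and $S$, imposes $O(d)$ linear conditions on a measure supported on $\mathcal G$. These conditions also fix the mean and the total mass. For large $d$, a small nonzero perturbation of the uniform measure satisfies them.

If $\mathcal C$ lies within distance $1$ of $u$, then $N_{\mathrm{MP}}(\mathcal C)$ is the expected maximum, under $Q_u$, of independent variables of this form. It is therefore the same for both measures. ∎

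## IV. Recovery from the optimal error probabilities

### A. Generic channels

For a channel $W$, define
$$w_y=\max_xW(y|x),\qquad r_{xy}=\frac{W(y|x)}{w_y},\qquad S_y=\{x:r_{xy}=1\},$$
$$D_x=\{y:S_y=\{x\}\},\qquad a_x=\sum_{y\in D_x}w_y .$$
We call the $r_{xy}$ the *ratios* of $W$. An input $x$ is essential exactly when $a_x>0$, and we denote the set of essential inputs by $\mathcal X_e$.

The channel is *tie-free* if $|S_y|=1$ for every $y$. In that case, its *essential part* is its restriction to $\mathcal X_e$. Note that $|\mathcal X_e|\ge2$ for a tie-free channel, because one row cannot exceed another in every column. Let
$$J=\{(x,y):x\in\mathcal X_e,\ y\notin D_x\}.$$
We say that $W$ is *generic* if it is tie-free and satisfies the following conditions:

- **(G1)** The numbers $a_x$, $x\in\mathcal X_e$, are distinct.
- **(G2)** The ratios $r_j$, $j\in J$, are positive. Moreover, a relation $r_{i_1}\cdots r_{i_k}=r_{j_1}\cdots r_{j_l}$, with indices in $J$ and $k\le2$, holds only if the two lists of indices agree up to order.

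For example, unique factorization into primes shows that
$$\frac1{101}\begin{pmatrix}83&13&5\\7&71&23\\11&29&61\end{pmatrix}$$
is generic, where rows correspond to inputs. All its inputs are essential.

**Lemma 3.** *If $|\mathcal Y|\ge2$, the generic channels with positive entries form an open dense subset of $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ of full Lebesgue measure.*

*Proof.* See Appendix B. ∎

### B. The behavior of $\Phi_W$ near zero

We first need to detect ties, since a channel that is compared with $W$ could have them.

**Lemma 4.** *Let $W$ and $V$ have input alphabet $\mathcal X$, and assume that all the inputs of both channels are essential. If $\Phi_W=\Phi_V$ near $0$ and $W$ is tie-free, then $V$ is tie-free.*

*Proof.* See Appendix C. ∎

Now let $W$ be tie-free. Put
$$\beta=\frac1{1-\epsilon},\qquad A_x=a_x^\beta,\qquad g_\epsilon(v)=\frac{v^\epsilon-1}{\epsilon},\qquad g_0(v)=\log v .$$
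For $0<\epsilon<1$, define
$$\Lambda_W(\epsilon)=\max_{p\in[0,\infty)^{\mathcal X}}\Big\{\sum_yw_y\,g_\epsilon\Big(\sum_xp_xr_{xy}^{1/\epsilon}\Big)-\sum_xp_x\Big\}. \tag{4}$$
Maximizing first over the direction of $p$ and then over its total mass gives
$$\Lambda_W(\epsilon)=\frac{(1-\epsilon)\Phi_W(\epsilon)^\beta-\Phi_W(0)}{\epsilon}. \tag{5}$$

We will treat the small numbers $r_j^{1/\epsilon}$ as independent variables $z=(z_j)_{j\in J}$, with the convention that $z_{xy}=0$ for $y\in D_x$. For $x\in\mathcal X_e$, let $\mathbb P_x$ be the distribution of a random output $Y$ that takes each value $y\in D_x$ with probability $w_y/a_x$. We write $\mathbb E_x$, $\mathrm{Var}_x$ and $\mathrm{Cov}_x$ for the corresponding operations. With all sums taken over $\mathcal X_e$, put
$$c_x=\sum_{x'}\mathbb E_{x'}[z_{xY}],\qquad \zeta=\sum_xA_xz_{xY}.$$

**Lemma 5.** *There is a function $H(\epsilon,z)$, analytic near $(0,0)$, such that $\Lambda_W(\epsilon)=H\big(\epsilon,(r_j^{1/\epsilon})_{j\in J}\big)$ for small $\epsilon>0$. It satisfies*
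$$H(\epsilon,z)=H(\epsilon,0)+\sum_xA_xc_x+\frac\beta2\sum_xA_xc_x^2-\sum_xc_x\mathbb E_x[\zeta]-\frac1{2\beta}\sum_x\frac{\mathrm{Var}_x(\zeta)}{A_x}+O(\|z\|^3), \tag{6}$$
*where $\epsilon H(\epsilon,0)=(1-\epsilon)\sum_xA_x-\Phi_W(0)$.*

*Proof.* See Appendix D. ∎

Write $H=\sum_kH_k(\epsilon)z^k$, and call $r^k=\prod_jr_j^{k_j}$ the *value* of the monomial $z^k$. Since every $r_j<1$, only finitely many monomials have value above a given positive number. For $0<\rho\le1$, define
$$\Lambda_W^{[\rho]}=\sum_{k:\ r^k=\rho}H_k .$$
These coefficients are unique, by the usual argument for Dirichlet series:

**Lemma 6.** *If $W$ and $V$ are tie-free and $\Phi_W=\Phi_V$ near $0$, then for every $\rho\in(0,1]$ we have $\Lambda_W^{[\rho]}=\Lambda_V^{[\rho]}$ near $0$.*

*Proof.* Otherwise, take the largest $\rho$ for which they differ. Let $\kappa\in(0,1)$ bound all the ratios smaller than $1$ in both channels. Truncate both Taylor series at a degree $d$ with $\kappa^d<\rho$. By (5), there is $\rho'\in(0,\rho)$ such that, as $\epsilon\downarrow0$,
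$$0=\big(\Lambda_W^{[\rho]}(\epsilon)-\Lambda_V^{[\rho]}(\epsilon)\big)\rho^{1/\epsilon}+O\big(\rho'^{\,1/\epsilon}\big).$$
The difference in parentheses is analytic at $0$ and decays faster than every power of $\epsilon$. It therefore vanishes, which is a contradiction. ∎

### C. The reconstruction

**Proposition 2.** *Let $W$ be generic and let $V$ be tie-free. If $\Phi_W=\Phi_V$ near $0$, then the essential parts of $W$ and $V$ are isomorphic.*

*Proof.* The coefficients $\Lambda^{[\rho]}$ involve only the essential parts, so we discard the other inputs. Primes will mark the quantities attached to $V$. We will use the fact that the functions $\beta\mapsto\beta^na^\beta$, for distinct pairs $(n,a)\in\mathbb Z\times(0,\infty)$, are linearly independent on every interval.

Lemma 6 with $\rho=1$ gives $\sum_xa_x^\beta=\sum_x(a'_x)^\beta$. After relabeling, we may thus assume that both channels have input alphabet $\mathcal X_e$ and that $a'_x=a_x$.

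For $j\in J$, write $j=(s_j,y_j)$. Let $t_j\ne s_j$ be the input with $y_j\in D_{t_j}$, and put $\mu_j=\mathbb P_{t_j}(y_j)>0$.

*Step 1: Every ratio of $V$ in $(0,1)$ is a product of the $r_j$.* Suppose not, and let $\rho$ be the largest exception. Then $\Lambda_W^{[\rho]}=0$. If a monomial of $V$ of degree at least $2$ had value $\rho$, all its variables would have values larger than $\rho$, and $\rho$ would be a product of the $r_j$. So only the linear term of (6) contributes to $\Lambda_V^{[\rho]}$. Its contribution is positive, which contradicts Lemma 6.

Together with (G2), this has two consequences. A monomial of $V$ with value $r_j$ is a single variable. A monomial of $V$ with value $r_ir_j$ is either a single variable or a product of two variables with values $r_i$ and $r_j$.

*Step 2: The row of each ratio.* Taking $\rho=r_j$ in Lemma 6, we get
$$\sum_xA_x\sum_{x'}\mathbb P'_{x'}(r'_{xY}=r_j)=A_{s_j}\mu_j .$$
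By (G1), the ratio $r_j$ occurs in $V$ only in row $s_j$. If $E_j$ is the set of outputs of $V$ at which it occurs, then
$$\sum_x\mathbb P'_x(E_j)=\mu_j . \tag{7}$$

*Step 3: The most likely input on $E_j$.* Let $i,j\in J$ satisfy $s_i\ne s_j$. The term of (6) containing $c_x^2$ does not contribute to the value $r_ir_j$, because $c_x$ involves only one row. The other terms give
$$\Lambda_V^{[r_ir_j]}=\sum_xe_xA_x-\mu_i\mathbb P'_{s_i}(E_j)A_{s_j}-\mu_j\mathbb P'_{s_j}(E_i)A_{s_i}-\frac1\beta\sum_x\frac{A_{s_i}A_{s_j}}{A_x}\,\mathrm{Cov}'_x(\mathbb 1_{E_i},\mathbb 1_{E_j}). \tag{8}$$
The constants $e_x\ge0$ come from the single variables of value $r_ir_j$. The same formula holds for $W$, with $e_x=0$ and with $\{y_i\},\{y_j\}$ in place of $E_i,E_j$. Comparing the coefficients of $\beta^0a_{s_j}^\beta$, we obtain
$$\mathbb P'_{s_i}(E_j)=\mathbb P_{s_i}(y_j)+\frac{e_{s_j}}{\mu_i}\ \ge\ \mathbb P_{s_i}(y_j).$$
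Given $j$, choose $i=(t_j,y)$ with $y\in D_{s_j}$. Then $\mathbb P'_{t_j}(E_j)\ge\mu_j$, and (7) forces
$$E_j\subset D'_{t_j},\qquad \mathbb P'_{t_j}(E_j)=\mu_j . \tag{9}$$

*Step 4: The columns.* Fix $y\in D_t$ and put $\mu=\mathbb P_t(y)$. Suppose that $i\ne j$ and $y_i=y_j=y$. Then $s_i\ne s_j$, so (8) applies. As $x$ varies, the numbers $a_{s_i}a_{s_j}/a_x$ are distinct. Comparing the terms with the factor $1/\beta$ therefore gives
$$\mathrm{Cov}'_t(\mathbb 1_{E_i},\mathbb 1_{E_j})=\mu-\mu^2 .$$
By (9), we have $\mathbb P'_t(E_i\cap E_j)=\mu$, and hence $E_i=E_j$.

Thus all the sets $E_j$ with $y_j=y$ equal one set $E(y)\subset D'_t$. Every column of $V$ in $E(y)$ has the same ratios as column $y$ of $W$, and
$$\sum_{y'\in E(y)}w'_{y'}=a_t\mu=w_y .$$
The sets $E(y)$, $y\in D_t$, are disjoint because the $r_j$ are distinct. Their $\mathbb P'_t$-probabilities sum to $1$, so they partition $D'_t$. We conclude that $V$ is obtained by splitting each column of $W$ into proportional columns. The two channels are therefore equivalent. ∎

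**Theorem 2.** *Let $W$ be generic. Let $V$ have the same input alphabet and any finite output alphabet, and assume that $P_{e,n,M}(V)=P_{e,n,M}(W)$ for all $n\ge1$ and $1\le M\le q^n$. We have:*

- *If all the inputs of $W$ are essential, then $V$ is isomorphic to $W$.*
- *In any case, if $V$ is tie-free, then the essential parts of $V$ and $W$ are isomorphic.*

*Proof.* The second assertion follows from Lemma 1 and Proposition 2.

For the first one, note that deleting an input decreases $\sum_y\max_xW(y|x)$ exactly when that input is essential. So all the inputs are essential if and only if $N_W(1,q-1)<N_W(1,q)$. This property passes from $W$ to $V$. By Lemmas 1 and 4, $V$ is tie-free, and the second assertion applies. ∎

For fixed $\mathcal X$, the first assertion covers a fraction of $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ that tends to $1$ as $|\mathcal Y|\to\infty$. Indeed, a uniformly random channel is obtained by normalizing the rows of a matrix of independent standard exponential variables. With probability tending to $1$, the row sums are within a factor $2$ of each other, and every row has an entry that is more than twice each other entry of its column.

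**Corollary 2.** *Let $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ be generic with all inputs essential, and let $W_k\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$. Then $P_{e,n,M}(W_k)\to P_{e,n,M}(W)$ for all $n$ and $M$ if and only if, after suitable permutations of their inputs, the $W_k$ converge to $W$ in $\mathrm{DMC}^{(o)}_{\mathcal X,\mathcal Y}$.*

*Proof.* The parameters are continuous [1, Proposition 4] and invariant under input permutations, which gives one direction. Conversely, by Theorem 2, every limit point of the sequence is one of the finitely many classes isomorphic to $W$. The claim follows because the space is compact and metrizable. ∎

Condition (G2) cannot be removed from Proposition 2. Consider the two channels
$$\frac1{12}\begin{pmatrix}12&0&0&0\\6&6&0&0\\4&0&8&0\\0&3&2&7\end{pmatrix},\qquad \frac1{12}\begin{pmatrix}12&0&0&0\\6&6&0&0\\4&0&8&0\\0&1&4&7\end{pmatrix}.$$
They are tie-free, satisfy (G1), and are not isomorphic. With $\alpha=1/\epsilon$ and $v_y=\sum_xp_xr_{xy}^\alpha$, both satisfy
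$$\sum_xp_x=v_1+(1-2^{-\alpha})v_2+(1-3^{-\alpha})v_3+(1-2^{-\alpha}+12^{-\alpha})v_4 .$$
The objective in (4) is thus the same concave function of $v$ for both channels. For small $\epsilon$, its maximum is attained at an interior point (Appendix D), so the two channels have the same $\Phi$ near $0$.

## V. Different channels with the same optimal error probabilities

Let $0,1\in\mathcal X$, and let $B$ be a channel from $\{0,1\}$ to $\mathcal Y$ whose rows $B_0,B_1$ are positive and differ at every output. The sign of $B_1(y)-B_0(y)$ divides $\mathcal Y$ into two *classes*. Put
$$d_y=|B_1(y)-B_0(y)|,\qquad \omega_y=\frac{\min\{B_0(y),B_1(y)\}}{d_y}.$$
Let $K\ge2$ be the smallest number such that $\omega_{y'}\le K\omega_y$ whenever $y$ and $y'$ are in the same class. We denote by $\mathcal E(B)$ the set of channels $W\in\mathrm{DMC}_{\mathcal X,\mathcal Y}$ that restrict to $B$ on $\{0,1\}$ and satisfy
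$$\Big|W(y|x)-\frac{B_0(y)+B_1(y)}2\Big|<\frac{d_y}{6K},\qquad x\notin\{0,1\},\ y\in\mathcal Y. \tag{10}$$
The additional rows need not be mixtures of $B_0$ and $B_1$. Nevertheless, they never improve on the best binary code.

**Lemma 7.** *Let $W\in\mathcal E(B)$ and $x_*\notin\{0,1\}$. There is $\theta\in[0,1]$ with the following property. For every $b\in[0,\infty)^{\mathcal X}$, if $m_y=\max_{x\ne x_*}b_xW(y|x)$, then*
$$\sum_y\max\{m_y,b_{x_*}W(y|x_*)\}\le(1-\theta)\sum_y\max\{m_y,b_{x_*}B_0(y)\}+\theta\sum_y\max\{m_y,b_{x_*}B_1(y)\}.$$

*Proof.* See Appendix E. ∎

**Proposition 3.** *If $W\in\mathcal E(B)$, then $N_W(n,M)=N_B(n,M)$ for all $n$ and $M$.*

*Proof.* Fix a code $\mathcal C$, a coordinate $i$ and a letter $x_*\notin\{0,1\}$. Let $\mathcal C_0$ and $\mathcal C_1$ be the codes obtained by replacing $x_*$ in coordinate $i$ by $0$ and by $1$, respectively. For fixed outputs $(y_l)_{l\ne i}$, apply Lemma 7 with
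$$b_x=\max_{c\in\mathcal C:\ c_i=x}\ \prod_{l\ne i}W(y_l|c_l),$$
where an empty maximum is $0$. Since $\theta$ does not depend on $b$, summing over these outputs gives
$$N_W(\mathcal C)\le(1-\theta)N_W(\mathcal C_0)+\theta N_W(\mathcal C_1).$$
So one of the two replacements does not decrease $N_W$, and neither increases the size of the code. Repeating this for every coordinate and every letter outside $\{0,1\}$ produces a binary code. Hence $N_W(n,M)\le N_B(n,M)$. The reverse inequality is immediate. ∎

**Theorem 3.** *Let $|\mathcal X|\ge3$ and $|\mathcal Y|\ge3$. There is a nonempty open subset of $\mathrm{DMC}_{\mathcal X,\mathcal Y}$ in which every channel shares all its parameters $P_{e,n,M}$ with uncountably many channels of $\mathrm{DMC}_{\mathcal X,\mathcal Y}$, no two of which are Shannon-equivalent.*

*Proof.* Consider the channels $B$ as above for which $\ell=B_0/B_1$ is injective and satisfies $\ell(y)\ell(y')\ne1$ for all $y,y'$. The union of the corresponding sets $\mathcal E(B)$ is nonempty and open. By Proposition 3, the optimal error probabilities are constant on each $\mathcal E(B)$.

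Let $V,W\in\mathcal E(B)$ and suppose that $W$ contains $V$. Then
$$V(y|x)=\sum_i\lambda_i\sum_{y':\ \tau_i(y')=y}W(y'|\sigma_i(x))$$
for some maps $\sigma_i,\tau_i$ and positive weights $\lambda_i$ that sum to $1$. We have
$$\sum_y\sqrt{B_0(y)B_1(y)}\overset{(a)}{\ge}\sum_i\lambda_i\sum_{y'}\sqrt{W(y'|\sigma_i(0))\,W(y'|\sigma_i(1))}\overset{(b)}{\ge}\sum_y\sqrt{B_0(y)B_1(y)}.$$
Here (a) is the Cauchy–Schwarz inequality. For (b), use $\sum\sqrt{PP'}=1-\frac12\sum(\sqrt P-\sqrt{P'})^2$ and the fact that each additional row lies strictly between $B_0$ and $B_1$ at every output.

Both inequalities must be equalities. Equality in (b) forces $\{\sigma_i(0),\sigma_i(1)\}=\{0,1\}$. Equality in (a) forces
$$\frac{W(y'|\sigma_i(0))}{W(y'|\sigma_i(1))}=\ell(\tau_i(y'))\qquad\text{for all }i\text{ and }y'.$$
The assumptions on $\ell$ now imply that $\sigma_i$ fixes $0$ and $1$, and that $\tau_i$ is the identity. Therefore, the rows of $V$ lie in the convex hull of the rows of $W$.

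It follows that Shannon-equivalent members of $\mathcal E(B)$ have the same convex hull of rows. Take all the additional rows equal to one distribution that satisfies (10) and lies off the line through $B_0$ and $B_1$. Since $|\mathcal Y|\ge3$, there are uncountably many choices, and they give different triangles. ∎

For example, the channels
$$\frac1{10}\begin{pmatrix}5&2&3\\1&4&5\\3&3+s&4-s\end{pmatrix},\qquad |s|<\frac16,$$
satisfy (10) with $K=2$. They have the same optimal error probability for every blocklength and every code size, and no two of them are Shannon-equivalent.

## VI. Conclusion

Section III gives the noisiness topology a coding-theoretic meaning: it is the topology of convergence of the error probability of every code. Sections IV and V show that the optimal error probabilities determine a generic channel whose inputs are all essential, and that they can be independent of an inessential row.

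For three or more inputs, we do not know whether the first assertion of Theorem 2 holds without genericity. The example at the end of Section IV shows that a proof would need more than the behavior of $\Phi_W$ near $0$. We also leave open the problem of deciding which inessential inputs affect the optimal error probabilities.

## Appendix A: Proof of Lemma 2

Put $\bar L=\max_{c\in\mathcal C}L_c$, and let superscripts indicate blocks. The integrand of $N_{\mathrm{MP}}(\mathcal C_u^{(k)})$ is $\max_i\bar L^{(i)}\prod_{j\ne i}L_u^{(j)}$. It is zero if $L_u$ vanishes on two or more blocks. Separating the cases where $L_u$ vanishes on no block and on exactly one block, we get
$$N_{\mathrm{MP}}(\mathcal C_u^{(k)})=\mathbb E\max\{T_1,\dots,T_k\}+ks,\qquad s=\int_{\{L_u=0\}}\bar L\,d\mathrm{MP}^n,$$
where the $T_i$ are independent copies of $T$.

Let $f$ be the quantile function of $T$. It is integrable because $\mathbb ET\le|\mathcal C|$, and
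$$\frac1kN_{\mathrm{MP}}(\mathcal C_u^{(k)})=s+\int_0^1f(v)v^{k-1}\,dv .$$
The integral tends to $0$ by dominated convergence. Hence the sequence determines $s$, and then all the moments of $f$. By the Weierstrass approximation theorem, it determines $f$ almost everywhere.

If $T$ takes the values $t_1<\dots<t_h$ with $h\le\ell$, then
$$N_{\mathrm{MP}}(\mathcal C_u^{(k)})=t_h+ks-\sum_{i<h}(t_{i+1}-t_i)\,Q_u(T\le t_i)^k .$$
The difference of two such sequences satisfies a linear recurrence of order at most $2\ell$. It vanishes identically if its first $2\ell$ terms vanish.

## Appendix B: Proof of Lemma 3

Near a generic channel with positive entries, the sets $D_x$ are constant, and the $r_j$ stay in a compact subinterval of $(0,1)$. This bounds the length $l$ of any possible relation in (G2). Only finitely many equalities have to be avoided, so the set is open.

Zero entries and ties occur on a finite union of hyperplanes. Now fix the sets $D_x$. A failure of (G1) is a nontrivial affine equation, since it compares sums from different rows over nonempty proper subsets of $\mathcal Y$.

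A relation violating (G2) has the form $\prod_{x,y}W(y|x)^{n_{xy}}=1$, with integer exponents that are not all zero. It does not hold for all channels with positive entries: let one entry with a nonzero exponent tend to $0$, while the other entries stay bounded below. It therefore defines a proper algebraic subset.

The exceptional channels are thus contained in a countable union of null sets. Their complement has full measure, and so it is dense.

## Appendix C: Proof of Lemma 4

Consider any channel with $q$ inputs, all of them essential. We show that $q$ and the values of $\Phi$ near $0$ determine $\sum_xa_x$. This suffices, because the channel is tie-free exactly when $\sum_xa_x=\Phi(0)$.

For $0<\epsilon<1$, let
$$\phi(\epsilon)=\max_{p\in\Delta_{\mathcal X}}\sum_yw_y\,p(S_y)^\epsilon .$$
Let $\kappa\in(0,1)$ bound the ratios that are smaller than $1$, and put $\eta=\kappa^{1/\epsilon}$. If $p'(x)=(p(x)+\eta)/(1+q\eta)$, then
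$$p(S_y)\le\sum_xp(x)r_{xy}^{1/\epsilon}\le(1+q\eta)\,p'(S_y).$$
Therefore,
$$\phi(\epsilon)\le\Phi(\epsilon)\le(1+q\kappa^{1/\epsilon})\,\phi(\epsilon). \tag{11}$$

For every real $\epsilon<1$, the function $p\mapsto\sum_yw_yg_\epsilon(p(S_y))$ is the sum of $\sum_xa_xg_\epsilon(p(x))$ and a concave function. Every $a_x$ is positive, and $g_\epsilon$ has infinite slope at $0$. Hence the maximum over $\Delta_{\mathcal X}$ is attained at a unique interior point, where the Hessian is negative definite. By the analytic implicit function theorem, the maximum value $h(\epsilon)$ is analytic on $(-\infty,1)$.

The formula $\phi=\Phi(0)+\epsilon h$ thus extends $\phi$ analytically to $(-\infty,1)$. By (11), $\Phi$ determines the Taylor series of $\phi$ at $0$, and hence the whole extension. For $s>0$, this extension is
$$\phi(-s)=\min_{p\in\Delta_{\mathcal X}}\sum_yw_y\,p(S_y)^{-s}.$$

Put $\beta=1/(1+s)$. The minimum of $\sum_xa_xp(x)^{-s}$ is $(\sum_xa_x^\beta)^{1/\beta}$, and it is attained at $p(x)\propto a_x^\beta$. This distribution tends to the uniform one as $s\to\infty$. For large $s$, it therefore gives probability at least $3/(2q)$ to every set with two or more elements. Hence
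$$0\le\phi(-s)-\Big(\sum_xa_x^\beta\Big)^{1/\beta}\le\Phi(0)\Big(\frac{2q}3\Big)^s .$$
Dividing by $q^{1+s}$, we see that the power mean $\big(\frac1q\sum_xa_x^\beta\big)^{1/\beta}$ is determined up to an error $O\big((2/3)^{1/\beta}\big)$ as $\beta\downarrow0$. This mean extends to an analytic function of $\beta\in\mathbb R$. Its Taylor series at $0$ is determined, and so is its value $\frac1q\sum_xa_x$ at $\beta=1$.

## Appendix D: Proof of Lemma 5

For $p\in(0,\infty)^{\mathcal X_e}$, define
$$F(p;\epsilon,z)=\sum_x\Big(a_x\,\mathbb E_x\Big[g_\epsilon\Big(p_x+\sum_{x'}p_{x'}z_{x'Y}\Big)\Big]-p_x\Big).$$
This function is analytic near $p=(a_x)_x$, $\epsilon=0$, $z=0$. When $z=0$, it has the critical point $A=(A_x)_x$, because $a_xA_x^{\epsilon-1}=1$. The Hessian at this point is diagonal, with entries $-1/(\beta A_x)$. The implicit function theorem gives an analytic critical point $p(\epsilon,z)$ near $(0,0)$. Let $H(\epsilon,z)$ be the critical value.

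Set $z_j=r_j^{1/\epsilon}$, and extend $p(\epsilon,z)$ by zero on the inessential inputs. At this point, the partial derivatives of the objective in (4) vanish in the essential directions. In an inessential direction, the derivative tends to $-1$ as $\epsilon\downarrow0$, because all the ratios in that row are smaller than $1$. By concavity, the point is a global maximizer for small $\epsilon>0$. This proves the first assertion.

Write $F=F_0+F_1+F_2+O(\|z\|^3)$, where $F_i$ is homogeneous of degree $i$ in $z$. We have
$$F_1(p)=\sum_xa_xp_x^{\epsilon-1}\sum_{x'}p_{x'}\mathbb E_x[z_{x'Y}],$$
and a direct computation gives
$$F_1(A)=\sum_xA_xc_x,\qquad \partial_xF_1(A)=c_x-\frac{\mathbb E_x[\zeta]}{\beta A_x},\qquad F_2(A)=-\frac1{2\beta}\sum_x\frac{\mathbb E_x[\zeta^2]}{A_x}.$$
The critical point satisfies $p_x=A_x+\beta A_x\,\partial_xF_1(A)+O(\|z\|^2)$. Therefore,
$$H=F_0(A)+F_1(A)+F_2(A)+\frac\beta2\sum_xA_x\Big(c_x-\frac{\mathbb E_x[\zeta]}{\beta A_x}\Big)^2+O(\|z\|^3).$$
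Expanding the square gives (6). Finally, $\epsilon F_0(A)=(1-\epsilon)\sum_xA_x-\sum_xa_x$, and $\sum_xa_x=\Phi_W(0)$ because $W$ is tie-free.

## Appendix E: Proof of Lemma 7

Write $W(y|x_*)=(1-\theta_y)B_0(y)+\theta_yB_1(y)$. By (10), we have $|\theta_y-\frac12|<\frac1{6K}$. Since all three rows sum to $1$, each of the sums $\sum d_y$ and $\sum\theta_yd_y$ takes the same value on the two classes. Define $\theta=\sum_y\theta_yd_y/\sum_yd_y$. Then
$$|\theta_y-\theta|\le\frac1{3K},\qquad\text{and}\qquad \sum_{y\in\mathcal Z}(\theta_y-\theta)\big(B_1(y)-B_0(y)\big)=0\ \text{ for each class }\mathcal Z. \tag{12}$$

The lemma is trivial if $b_{x_*}=0$, so by homogeneity we may take $b_{x_*}=1$. Let $t_y$ be the point of $[0,1]$ nearest to $m_y/d_y-\omega_y$, and put $\delta=1/(K+1)\le\frac13$. We claim that, for $y$ and $y'$ in the same class,
$$t_y\le\delta\quad\Longrightarrow\quad t_{y'}\le1-\delta . \tag{13}$$

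By symmetry, assume that $B_1>B_0$ on this class, so that $B_0=\omega d$ and $B_1=(\omega+1)d$ there. The hypothesis means that $b_xW(y|x)\le(\omega_y+\delta)d_y$ for all $x\ne x_*$. We must show that $b_xW(y'|x)\le(\omega_{y'}+1-\delta)d_{y'}$. There are three cases:

- If $x=0$, then $(b_0-1)\omega_y\le\delta$, so $(b_0-1)\omega_{y'}\le K\delta=1-\delta$.
- If $x=1$, then $(1-b_1)(1+\omega_y)\ge1-\delta$, so $(1-b_1)(1+\omega_{y'})\ge(1-\delta)/K=\delta$.
- Otherwise, (10) gives $W(y|x)\ge(\omega_y+\delta)d_y$, so $b_x\le1$. It also gives $W(y'|x)\le(\omega_{y'}+1-\delta)d_{y'}$.

This proves (13). Hence on each class, either all $t_y\le1-\delta$ or all $t_y>\delta$. Put $e_y=0$ throughout the class in the first case, and $e_y=1$ otherwise. In both cases,
$$|e_y-t_y|\le K\min\{t_y,1-t_y\}. \tag{14}$$

For $v\in[0,1]$, let $f_y(v)=\max\{m_y,(1-v)B_0(y)+vB_1(y)\}$. Then
$$f_y(1)-f_y(0)=\big(B_1(y)-B_0(y)\big)(1-t_y).$$
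At $\theta_y$, the chord of $f_y$ exceeds $f_y$ by $d_y\min\{\vartheta(1-t_y),(1-\vartheta)t_y\}$, where $\vartheta=\theta_y$ if $B_1(y)>B_0(y)$, and $\vartheta=1-\theta_y$ otherwise. This gap is at least $\frac13d_y\min\{t_y,1-t_y\}$. Therefore,
$$\begin{aligned}
\sum_y\big[f_y(\theta_y)-(1-\theta)f_y(0)-\theta f_y(1)\big]
&\le\sum_y(\theta_y-\theta)\big(B_1(y)-B_0(y)\big)(1-t_y)-\frac13\sum_yd_y\min\{t_y,1-t_y\}\\
&\overset{(a)}{=}\sum_y(\theta_y-\theta)\big(B_1(y)-B_0(y)\big)(e_y-t_y)-\frac13\sum_yd_y\min\{t_y,1-t_y\}\\
&\overset{(b)}{\le}0 .
\end{aligned}$$
Here (a) uses the identity in (12) and the fact that $e_y$ is constant on each class, and (b) uses the bounds in (12) and (14). This is the required inequality.
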